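\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\sE}{\mathcal E}
\newcommand{\sG}{\mathcal G}
\newcommand{\sL}{\mathcal L}

\title{Equilibria of the spider Brownian motion stopping game\\ by tangent lines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hobson and Liu introduced an $N$-player stopping game on a spider Brownian motion. They showed that it has a subgame-perfect Nash equilibrium in square-root thresholds if the payoffs satisfy sign conditions, a unimodality condition and an inequality at the vertex. We give a short proof of this theorem, under slightly weaker hypotheses.

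After a change of scale, each player can represent all of her opponents by one point in the plane. The segment from this point, followed by the graph of her reward, forms a curve which is first convex and then concave. This shape yields both the fixed point and its optimality from every starting position. The proof needs no value function, smooth-fit lemma or stochastic calculus. We also recover the existence theorems of Hobson and Liu for linear payoffs and, for stopping rewards which are bounded below, for two players.
\end{abstract}

\section{Introduction}

Our aim is to give a simpler proof of the main result of Hobson and Liu \cite{HL}. In their game $N$ players watch a Brownian motion on $N$ rays with a common vertex (Walsh \cite{Walsh}, Barlow et al.\ \cite{BPY}). Each player owns one ray and may end the game while the process is on it. The payoffs have the scaling of the problems solved by Shepp \cite{Shepp} and by Ekstr\"om and Wanntorp \cite{EW}, so the natural strategies are to stop at a boundary $b\sqrt{1+t}$. Suppose that each player's stopping reward is increasing and bounded below, and that she loses when someone else stops. Suppose also that a function derived from her reward is unimodal, has a zero beyond its mode, and satisfies an inequality at the vertex. Then some family of square-root boundaries is a subgame-perfect Nash equilibrium (SPNE). This is \cite[Theorem 3.8]{HL}, and Theorem~\ref{thm:main} below.

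The proof in \cite{HL}, which is the only one we know, first solves each player's stopping problem. It computes the value of every threshold rule and shows that one threshold maximises this value uniformly in the state. It establishes smooth fit, and obtains a majorant of the reward from It\^o's formula and an exit-time comparison. It then analyses the crossings of two auxiliary functions in order to locate the best response, and applies Miranda's theorem \cite{Miranda}.

We do not solve the individual problems. In suitable coordinates the thresholds of the opponents of Player $i$ determine a point $P_i$. A line which passes on or above $P_i$, and above the graph of her reward, gives a martingale bounding whatever she can earn. The inequality at the vertex says that the segment from $P_i$ joins this graph convexly. It follows that the tangent at the inflection point passes on or below $P_i$, while the horizontal tangent passes above it. Brouwer's theorem then gives thresholds at which every player's tangent passes through her own point. The same convexity keeps these tangents above the graphs. Finally, a starting position beyond a threshold is handled by sliding the tangent to that position.

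The geometric approach to stopping a diffusion goes back to Dynkin and Yushkevich \cite{DY}, and our change of scale is of the kind used by Dayanik and Karatzas \cite{DK}. Karatzas and Yan \cite{KY} and Lempa et al.\ \cite{LMS} study single-agent problems on spiders. Verification by a dominating martingale which may depend on the starting point is due to Beibel and Lerche \cite{BL}; see also Christensen and Irle \cite{CI}. For two players on an interval, De Angelis et al.\ \cite{DFM} characterise equilibria by tangency conditions for rewards with one inflection point, and Martyr and Moriarty \cite{MM} use the slopes of secants. These two papers are the closest to ours in method. From \cite{HL} we keep the family of martingales and the box in which the fixed point is sought. The two sums which define $P_i$ also occur there. What we add is their interpretation as a point, and the convex prolongation of the reward to that point, which replaces the analysis of best responses.

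Section~\ref{sec:N} formulates the $N$-player game, proves a verification theorem and the existence theorem, and ends with the linear example. Section~\ref{sec:two} applies the verification theorem to the two-player game, for which \cite{HL} has a separate set of hypotheses.

\section{The $N$-player game on a spider}\label{sec:N}

\subsection{Formulation of the game}

Fix $N\ge2$ and positive numbers $p_1,\dots,p_N$ with sum one. The spider Brownian motion $(R,\Theta)$ started at time $t_0\geq0$, at distance $r$ along ray $k$, is constructed from a Brownian motion $B$ with $B_{t_0}=r$. We set $R=|B|$, and $\Theta=k$ until the first zero of $B$. On each later excursion $\Theta$ is a constant label, equal to $j$ with probability $p_j$, independently of $B$ and of the other labels. At the vertex $\Theta=0$. The process $(R,\Theta)$ is a continuous Markov process on the spider \cite{BPY}, and we use the usual augmentation of its filtration. Write $Z_t=R_t/\sqrt{1+t}$.

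A strategy for Player $j$ is a stopping time with values in $[t_0,\infty]$ at which, if it is finite, $\Theta=j$. If $\rho$ is the smallest of the $N$ chosen times, then Player $i$ receives $\Pi^i_\rho$, where
\[
\Pi^i_t=\frac{1}{\sqrt{1+t}}\,\sG^i_{\Theta_t}(Z_t),\qquad \Pi^i_\infty=0 .
\]
Throughout, the functions $\sG^i_j:(0,\infty)\to\RR$ are continuous, and the stopping rewards $\sG_i:=\sG^i_i$ are continuously differentiable and bounded below. (In \cite[Section 3.1]{HL} all the $\sG^i_j$ are twice differentiable and bounded below.) Given thresholds $b\in(0,\infty)^N$, put
\[
\tau_j=\inf\{t\ge t_0:\Theta_t=j,\ R_t\ge b_j\sqrt{1+t}\},\qquad \sigma_i=\min_{j\ne i}\tau_j .
\]

\begin{definition}
The threshold $b_i$ is a \emph{best response} to $(b_j)_{j\neq i}$ if, for every starting time and position and every strategy $\tau$ of Player $i$,
\[
\EE[\Pi^i_{\tau\wedge\sigma_i}]\le\EE[\Pi^i_{\tau_i\wedge\sigma_i}].
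\]
The vector $b$ is an \emph{SPNE} if this holds for every $i$.
\end{definition}

\subsection{The stopping problem of a single player}

For $z\in\RR$ let
\[
\phi(z)=e^{z^2/2},\qquad s(z)=\int_0^z e^{-u^2/2}\,du,\qquad \psi=\phi s,\qquad \kappa=s(\infty).
\]
We measure distance along the rays by $s$, and payoffs in units of $\phi$. Thus we set $X_t=s(Z_t)$ and $\Lambda_t=\phi(Z_t)/\sqrt{1+t}$, and define $g^i_j$ on $(0,\kappa)$ by $g^i_j\circ s=\sG^i_j/\phi$. With $g_i=g^i_i$ we have
\begin{equation}\label{eq:scale}
\Pi^i_t=\Lambda_t\,g^i_{\Theta_t}(X_t),\qquad g_i'(s(z))=h_i(z):=\sG_i'(z)-z\sG_i(z).
\end{equation}

In these coordinates straight lines give martingales, provided that their slopes balance at the vertex. The local martingale property is \cite[Lemma 3.4]{HL}. We give a direct proof by the classical device of mixing exponential martingales \cite{Shepp,RS}.

\begin{lemma}\label{lem:mart}
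Let $a,\beta_1,\dots,\beta_N\in\RR$ with $\sum_jp_j\beta_j=0$, and put $\beta_0=0$. Then $M_t=\Lambda_t(a+\beta_{\Theta_t}X_t)$ is a continuous martingale.
\end{lemma}

\begin{proof}
Let $\Phi_t$ and $\Psi_t$ be the values of $\phi/\sqrt{1+t}$ and $\psi/\sqrt{1+t}$ at $B_t/\sqrt{1+t}$. Completing the square gives
\[
\kappa\Phi_t\pm\Psi_t=\int_0^\infty e^{\pm\lambda B_t-\lambda^2(1+t)/2}\,d\lambda ,
\]
so by Tonelli's theorem $\Phi$ and $\Psi$ are integrable and have constant means. Let $H$ be the first zero of $B$. Averaging over the labels gives $\EE[M_t\mid B]=a\Phi_t+\beta_k\Psi_t\mathbb I_{\{t<H\}}$. Since $\psi$ is odd, reflecting $B$ after $H$ shows that $\EE[\Psi_t\mathbb I_{\{t\ge H\}}]=0$. Hence $\EE[M_t]=a\Phi_{t_0}+\beta_k\Psi_{t_0}=M_{t_0}$ from every starting point, and the Markov property makes $M$ a martingale. It is continuous because $\Theta$ changes only where $X=0$.
\end{proof}

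Given thresholds $b$, write $y_j=s(b_j)$. We represent the opponents of Player $i$ by the point
\begin{equation}\label{eq:P}
P_i=(-\ell_i,v_i),\qquad\text{where}\quad
\sE_i=\sum_{j\ne i}\frac{p_j}{y_j},\quad
\ell_i=\frac{p_i}{\sE_i},\quad
v_i=\frac1{\sE_i}\sum_{j\ne i}\frac{p_j}{y_j}\,g^i_j(y_j).
\end{equation}
So $\ell_i>0$, and $v_i$ is a weighted average of her rescaled payoffs when the others stop.

\begin{theorem}[Verification theorem]\label{thm:ver}
Fix $b\in(0,\infty)^N$ and $i$. Suppose that the tangent $T$ to $g_i$ at $y_i$ passes through $P_i$, that $T\ge g_i$ on $(0,\kappa)$, and that $g_i$ is concave on $[y_i,\kappa)$. Then $b_i$ is a best response to $(b_j)_{j\ne i}$.
\end{theorem}

\begin{proof}
Fix a starting point. If $\sigma_i=t_0$ then Player $i$ has no influence on the outcome, so assume that $\sigma_i>t_0$. Let $c=\max\{y_i,X_{t_0}\}$ if the process starts on ray $i$, and $c=y_i$ otherwise. Let $L(x)=a+\beta_ix$ be the tangent to $g_i$ at $c$. The function which equals $T$ to the left of $y_i$ and $g_i$ to the right is concave, so it lies below $L$. Hence $L\ge g_i$ and $\delta:=L(-\ell_i)-v_i\ge0$.

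For $j\ne i$ define $\beta_j$ by $a+\beta_jy_j=g^i_j(y_j)+\delta$. By \eqref{eq:P},
\[
\sum_{j\ne i}p_j\beta_j=\sE_i(v_i+\delta-a)=-\sE_i\ell_i\beta_i=-p_i\beta_i ,
\]
so Lemma~\ref{lem:mart} provides a martingale $M$. By construction $M\ge\Pi^i$ on ray $i$, and also at time $\sigma_i$.

Let $\tau$ be any strategy and $\rho=\tau\wedge\sigma_i$. There is a constant $C$ with $M_t\ge-C/\sqrt{1+t}$ for $t\le\sigma_i$: on ray $i$ because $\sG_i$ is bounded below, and elsewhere because $Z\leq\max_jb_j$ there. Therefore $\liminf_nM_{\rho\wedge n}\ge\Pi^i_\rho$, whether or not $\rho$ is finite. Fatou's lemma and optional stopping give
\[
\EE[\Pi^i_\rho]\le\liminf_n\EE[M_{\rho\wedge n}]=M_{t_0}.
\]

Equality holds for $\tau=\tau_i$. Indeed, if $c>y_i$ then $\rho=t_0$ and $\Pi^i_{t_0}=M_{t_0}$, since $L(c)=g_i(c)$. If $c=y_i$ then $\delta=0$, so $M_\rho=\Pi^i_\rho$ when $\rho<\infty$. In this case $Z\le\max_jb_j$ up to time $\rho$, so $|M_t|\le C'/\sqrt{1+t}$ for $t\le\rho$, and $M_{\rho\wedge n}\to\Pi^i_\rho$ boundedly.
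\end{proof}

\begin{remark}\label{rem:vertex}
The proof is unchanged if Player $i$ may also stop at the vertex for the reward $\sG_i(0+)$, because $L(0)\ge g_i(0+)$.
\end{remark}

\begin{remark}
The proof of \cite[Theorem 3.7]{HL} uses the martingale corresponding to $c=y_i$ for all starting points on ray $i$. Where $g_i$ is strictly concave beyond the threshold, the initial value of that martingale exceeds the reward from stopping at once, so such starting points need a further argument. Moving $c$ supplies it.
\end{remark}

\subsection{Existence of a subgame-perfect Nash equilibrium}

The slope of the chord from $P_i$ to the graph of $g_i$ is
\begin{equation}\label{eq:Gamma}
\Gamma_i(z)=\frac{g_i(s(z))-v_i}{s(z)+\ell_i}
=\frac{\sE_i\,\sG_i(z)-\phi(z)\sum_{j\ne i}p_j\sG^i_j(b_j)/\psi(b_j)}{\sE_i\,\psi(z)+p_i\phi(z)} .
\end{equation}
The last expression is the function $\Gamma_{i,b_{-i}}$ of \cite{HL}.

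\begin{assumption}\label{ass:N}
For each $i$:
\begin{enumerate}
\item[(i)] $\sG_i'>0$, and $\sG^i_j<0$ for $j\ne i$;
\item[(ii)] there are $0<\hat z_i<\hat b_i<\infty$ such that $h_i$ is non-decreasing on $(0,\hat z_i]$ and non-increasing on $[\hat z_i,\infty)$, and $h_i(\hat b_i)=0$;
\item[(iii)] $\Gamma_i(0+)\le h_i(0+)$ for all positive thresholds $(b_j)_{j\neq i}$.
\end{enumerate}
\end{assumption}

The limits in (iii) exist by monotonicity of $\sG_i$ and $h_i$, and $g_i(0+)=\sG_i(0+)$ is finite. Assumption 8 of \cite{HL} is the special case with strict unimodality in (ii) and strict inequality in (iii). The next result therefore contains \cite[Theorem 3.8]{HL}.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:N} the game has an SPNE $b$, with $\hat z_i\le b_i\le\hat b_i$ for every $i$.
\end{theorem}

\begin{proof}
Let $m_i=s(\hat z_i)$, $n_i=s(\hat b_i)$ and $K=\prod_i[m_i,n_i]$. Given $y\in K$, prolong the graph of $g_i$ to the left by the segment from $P_i$ to $(0,g_i(0+))$, as in Figure~\ref{fig}. This segment has slope $\Gamma_i(0+)$, and $g_i'\circ s=h_i$. So (ii) and (iii) say that
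\begin{equation}\label{eq:shape}
\text{the prolonged function is convex on $[-\ell_i,m_i]$ and concave on $[m_i,\kappa)$.}
\end{equation}

Let $T_i$ be the tangent to $g_i$ at $y_i$, and let $F_i(y)=v_i-T_i(-\ell_i)$ be the height of $P_i$ above it. This is a continuous function on $K$. If $y_i=m_i$, then $F_i(y)\ge0$ by the convexity in \eqref{eq:shape}. If $y_i=n_i$, then $T_i$ is the constant $g_i(n_i)$, which is positive because $\hat b_i\sG_i(\hat b_i)=\sG_i'(\hat b_i)>0$. Since $v_i<0$ by (i), in this case $F_i(y)<0$.

By Brouwer's theorem, the continuous map which sends $y\in K$ to the point of $K$ nearest to $y+F(y)$ has a fixed point $y$. At this point $F_i(y)>0$ would force $y_i=n_i$, and $F_i(y)<0$ would force $y_i=m_i$. Both are impossible by the previous paragraph. Hence $T_i$ passes through $P_i$ for every $i$.

By concavity, $T_i\ge g_i$ on $[m_i,\kappa)$. Thus $T_i$ is at least the prolonged function at both ends of $[-\ell_i,m_i]$, and by convexity the same is true in between. Theorem~\ref{thm:ver} now applies to every player, with $b_i=s^{-1}(y_i)$.
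\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[xscale=1.45,yscale=0.8]
\draw[->] (-2.4,0)--(4.3,0) node[right]{$x$};
\draw[->] (0,-1.4)--(0,4.2);
\draw[very thick] (-2,-0.5)--(0,-0.2);
\draw[very thick] plot[domain=0:3.9,samples=60] (\x,{-0.2+0.3*\x+0.9*\x*\x-0.2*\x*\x*\x}) node[right]{$g_i$};
\draw (-2,-0.5)--(3.7,4.03) node[right]{$T_i$};
\draw[dashed] (-0.3,-1.37)--(2.2,2.755);
\draw[dashed] (-2,3.424)--(3.9,3.424);
\draw[dotted] (1.5,1.6)--(1.5,0) node[below]{$m_i$};
\draw[dotted] (2.694,3.23)--(2.694,0) node[below]{$y_i$};
\draw[dotted] (3.158,3.424)--(3.158,0) node[below]{$n_i$};
\node at (-2,-0.5) {$\bullet$};
\node[below] at (-2,-0.5) {$P_i$};
\end{tikzpicture}
\caption{A sketch of the prolonged reward (thick). The tangents at $m_i$ and $n_i$ (dashed) pass on opposite sides of $P_i$. In equilibrium the tangent at $y_i$ passes through it.}
\label{fig}
\end{figure}

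\subsection{An example: linear payoffs}

The following is \cite[Theorem 3.9]{HL}.

\begin{corollary}
Let $\sG_i(z)=Q^i_iz-\alpha_i$ with $Q^i_i,\alpha_i>0$, and let $\sG^i_j(z)=Q^i_jz$ with $Q^i_j<0$ for $j\ne i$. If $\sum_{j=1}^Np_jQ^i_j\ge0$ for every $i$, then the game has an SPNE.
\end{corollary}

\begin{proof}
We check Assumption~\ref{ass:N}. Part (i) is clear. Part (ii) holds because $h_i(z)=Q^i_i(1-z^2)+\alpha_iz$ is a concave parabola with a positive maximum at $\alpha_i/(2Q^i_i)>0$. For (iii), use \eqref{eq:Gamma} and $\psi(z)\ge z$ for $z>0$:
\[
p_i\Gamma_i(0+)=-\sE_i\alpha_i-\sum_{j\ne i}p_jQ^i_j\frac{b_j}{\psi(b_j)}
\le-\sum_{j\ne i}p_jQ^i_j\le p_iQ^i_i=p_ih_i(0+).\qedhere
\]
\end{proof}

\section{The two-player game on a skew Brownian motion}\label{sec:two}

A skew Brownian motion with parameter $p\in(0,1)$ is a spider with $(p_1,p_2)=(p,1-p)$, the second ray being the negative half-line. The game of \cite[Section 2]{HL} is obtained by reading its payoffs $\sG_1(z)$, $\sL_1(-z)$, $\sG_2(-z)$, $\sL_2(z)$ as our $\sG^1_1(z)$, $\sG^1_2(z)$, $\sG^2_2(z)$, $\sG^2_1(z)$. These functions are continuous on $[0,\infty)$, and the players may also stop at the vertex.

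With $\{i,j\}=\{1,2\}$, formula \eqref{eq:P} becomes $P_i=(-p_iy_j/p_j,\,g^i_j(y_j))$. So the first expression in \eqref{eq:Gamma} defines $\Gamma_i$ on $(0,\infty)$ even when $b_j=0$. In \cite[Assumptions 2, 4 and 5]{HL} unimodality is imposed on $\Gamma_i$ instead of $h_i$. Those assumptions imply the following one.

\begin{assumption}\label{ass:two}
There are $\hat b_1,\hat b_2>0$ with $h_i(\hat b_i)=0$ such that, for $\{i,j\}=\{1,2\}$ and every $b_j\in[0,\hat b_j]$:
\begin{enumerate}
\item[(i)] $\Gamma_i(\hat b_i)>0$;
\item[(ii)] for some $b_i^*=b_i^*(b_j)\in(0,\infty)$ we have $\Gamma_i'>0$ on $(0,b_i^*)$ and $\Gamma_i'<0$ on $(b_i^*,\infty)$;
\item[(iii)] $h_i$ is non-increasing on $[b_i^*,\infty)$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:two}
Suppose that the stopping rewards are bounded below and that Assumption~\ref{ass:two} holds. Then the two-player game has an SPNE with positive thresholds.
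\end{theorem}

\begin{proof}
The derivative $\Gamma_i'=(h_i-\Gamma_i)s'/(s+\ell_i)$ is jointly continuous in $(z,b_j)\in(0,\infty)\times[0,\hat b_j]$. By (i) it is negative at $z=\hat b_i$, so $b_i^*<\hat b_i$. Its strict signs at any two points on either side of $b_i^*$ persist under small changes of $b_j$, so $b_i^*$ is continuous in $b_j$. By the intermediate value theorem $b_1^*\circ b_2^*$ has a fixed point $b_1\in(0,\hat b_1)$. Put $b_2=b_2^*(b_1)$.

For each $i$, the line through $P_i$ with slope $\Gamma_i(b_i)=\max\Gamma_i$ lies above $g_i$ and touches it at $y_i$. It is therefore the tangent there. By (iii), $g_i$ is concave on $[y_i,\kappa)$. Theorem~\ref{thm:ver} and Remark~\ref{rem:vertex} complete the proof.
\end{proof}

\begin{remark}
Theorem~\ref{thm:two} is \cite[Theorem 2.7]{HL}, with the lower bound on the stopping rewards made explicit. That bound is not among the stated hypotheses there, but it is implicit in the proof of \cite[Theorem 2.6]{HL}, and the conclusion cannot hold without it. To see this, start at time $0$ and at distance $z\ge b_i$ on ray $i$. In an SPNE, stopping at once must be as good as never stopping, which gives $\sG_i(z)\ge-|\sG^i_j(b_j)|$. On $[0,b_i]$ the reward is bounded by continuity.
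\end{remark}

\end{document}
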